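# THE CRITICAL TEMPERATURE OF LOSS-AWARE AGGREGATION: COALITION BUDGETS, MIXING TIMES, AND HYSTERESIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Local-Loss Aware Softmax Aggregator (LASA) gives every neighbor a positive weight, so that nodes with different data can still cooperate. We ask up to which inverse temperature $\tau$ they actually do. With stepsize $\gamma$ and gradients bounded by $G$, we prove that on every connected graph the critical value of $\tau\gamma G^2$ lies between $1/(24\,t_{\rm mix})$ and $64/t_{\rm rel}$, where $t_{\rm mix}$ and $t_{\rm rel}$ are the mixing and relaxation times. Below this range the nodes stay together and optimize a common objective, in any dimension and without convexity. Above it, quadratic losses can split a fully honest network. Hypercubes attain the upper end up to a constant, and high-girth expanders attain the lower end up to a factor $\log\log n$. The upper bound comes from extending aggregation budgets to sets of nodes, whose budget is given by a Dirichlet eigenvalue. Regaining a lost consensus has an exponentially smaller threshold, of order $\log(1/\gamma)$, whose sharp constant is the same on every graph. Between the two thresholds, two forged messages can end cooperation permanently.

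## 1 INTRODUCTION

In decentralized learning, each node alternates local gradient steps with averages of its neighbors' models. A node that distrusts its neighbors can score their models on its own data and favor those that score well. This limits what a Byzantine neighbor can do. It also penalizes honest neighbors whose data differ, so the same rule can pull an honest network apart.

### 1.1 MOTIVATION AND RELATED WORK

Anonymous (2027) introduced LASA, which weights a candidate of local loss $\ell$ in proportion to $e^{-\tau\ell}$. Unlike the rule of Li et al. (2020), it discards no candidate. Its analysis rests on an *aggregation budget*: at a node with $m_i$ candidates, the weighted loss exceeds that of the node's own candidate by at most $\log m_i/\tau$. The resulting bounds treat each node separately and keep the heterogeneity floor of self-only training, even when all nodes are honest. The paper's cooperation certificate (its Theorem 4.3) depends on the trajectory and does not say which temperatures suit which graphs.

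Existing consensus theory does not settle this. The sharp analyses of decentralized SGD use doubly stochastic weights chosen independently of the models (Koloskova et al., 2020). General results for time-varying weights give contraction rates that are exponentially small in the network size (Blondel et al., 2005). Gibbs weights also drive consensus-based optimization (Pinnau et al., 2017) and its federated version (Carrillo et al., 2024), which are analyzed in an all-to-all mean-field limit. Data-dependent weights on graphs appear in Du & Wai (2026) and Yao et al. (2026). We know of no earlier result that relates a critical temperature to the graph. This leaves a basic question:

*At which inverse temperature does a network running LASA stop training one model, and how does that temperature depend on the graph?*

### 1.2 OUR CONTRIBUTIONS

- **Budgets for coalitions.** A connected set $A$ of honest nodes has budget $\log(1/\rho_A)/\tau$, where $\rho_A$ is the Perron eigenvalue of the random walk killed outside $A$. Singletons recover the known budget, and large sets can have a far smaller one (Theorem 3.1).
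- **The critical temperature.** We bound it from both sides on every connected graph (Theorems 4.1 and 4.3) and prove convergence below it (Theorem 4.2). Neither $t_{\rm mix}$ nor $t_{\rm rel}$ alone determines it (Proposition 5.1).
- **Hysteresis.** We find the sharp threshold for recovering from disagreement (Theorem 5.2). We also show that prescribing the budget instead of the temperature removes the graph dependence of the budget needed to keep consensus (Proposition 5.3).

Several tools are classical. The coalition budget uses the Doob transform and the entropy formula for principal eigenvalues (Donsker & Varadhan, 1975; Todorov, 2006). The splitting construction uses nodal domains (Fiedler, 1975). Our martingale estimate is analogous to small-data arguments for quadratic backward stochastic equations (Tevzadze, 2008). Asadi & Littman (2017) observed that Boltzmann averaging can have several fixed points, and the logarithmic threshold parallels the cooling schedules of Hajek (1988).

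**Paper organization.** Section 2 defines coalition budgets, and Section 3 derives their guarantee. Section 4 locates the critical temperature. Section 5 treats graph families and attacks, and Section 6 concludes. All proofs are in Appendices A–C.

## 2 COALITION BUDGETS FOR DECENTRALIZED SGD

Fix a connected undirected graph on $n\ge2$ nodes. Let $\mathcal S_i$ consist of $i$ and its neighbors, and put $m_i=|\mathcal S_i|$ and $m=\max_i m_i$. An honest node $i$ has a differentiable loss $f_i:\mathbb R^d\to\mathbb R$ and a stochastic gradient $g_i^t$. With constant $\gamma$ and $\tau$, LASA is

$$\tilde x_i^t=x_i^t-\gamma g_i^t,\qquad \ell_{ij}^t=f_i(\tilde x_j^t),\qquad \omega_{ij}^t=\frac{e^{-\tau\ell_{ij}^t}}{\sum_{k\in\mathcal S_i}e^{-\tau\ell_{ik}^t}},\qquad x_i^{t+1}=\sum_{j\in\mathcal S_i}\omega_{ij}^t\tilde x_j^t .$$

A Byzantine sender may replace its candidate by any vector, separately for each receiver.

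At $\tau=0$ the weights are $P_{ij}=\mathbf 1\{j\in\mathcal S_i\}/m_i$. This random walk is reversible, with stationary law $\pi_i\propto m_i$.

**Definition 1 (Coalition budget).** A *coalition* is a nonempty set $A$ of honest nodes that induces a connected subgraph. Let $\rho_A$ be the Perron eigenvalue of $P_A=(P_{ij})_{i,j\in A}$, and put $\Lambda_A=\log(1/\rho_A)$. The budget of $A$ is $\beta_A=\Lambda_A/\tau$.

For $A=\{i\}$ this is $\log m_i/\tau$. If $\partial A$ is the set of edges leaving $A$, the Rayleigh quotient of the constant vector gives

$$\rho_A\ge 1-\frac{|\partial A|}{\sum_{i\in A}m_i}.\tag{2.1}$$

**Notation.** Let $\lambda_2$ be the second largest eigenvalue of $P$, and put $t_{\rm rel}=1/(1-\lambda_2)$. Let $t_{\rm mix}$ be the least $k$ such that any two rows of $P^k$ are within total variation distance $1/4$. The standard spectral bound gives $t_{\rm mix}=\mathcal O((t_{\rm rel}+m)\log n)$ (Levin & Peres, 2017). We write $D_t=\max_{i,j}\|x_i^t-x_j^t\|$, and $\operatorname{diam}(A)$ for the diameter of the subgraph induced by $A$. For a random vector, $\operatorname{Var}(Y)=\mathbb E\|Y-\mathbb EY\|^2$.

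## 3 CONVERGENCE ANALYSIS WITH COALITION BUDGETS

Each result states which of the following assumptions it uses.

**Assumption 1 (Smoothness and noise).** *Each honest $f_i$ is bounded below and has an $L$-Lipschitz gradient. Given the past, $g_i^t$ has mean $\nabla f_i(x_i^t)$ and variance at most $\sigma^2$.*

**Assumption 2 (Bounded gradients).** *All iterates and candidates lie in a convex set $\mathcal X$ on which $\|\nabla f_i\|\le G$ for every $i$. Moreover, $\|g_i^t\|\le G$.*

**Theorem 3.1.** *Suppose Assumption 1 holds and $\gamma\le1/L$. Let the members of a coalition $A$ share a convex loss $f$ with $\|\nabla f\|^2\ge2\mu(f-f^\star)$, where $0<\mu\le L$. Whatever the other nodes send, every $i\in A$ satisfies*

$$\mathbb E[f(x_i^T)-f^\star]\le(1-\mu\gamma)^T\max_{j\in A}\bigl(f(x_j^0)-f^\star\bigr)+\frac{L\gamma\sigma^2}{2\mu}+\frac{\beta_A}{\mu\gamma}+\frac{\operatorname{diam}(A)\log m}{\tau}.$$

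For a singleton, this is Lemma B.6 of Anonymous (2027) applied to LASA. For larger sets it improves the dominant term at small stepsizes, because the last term is not divided by $\mu\gamma$.

For example, take a regular graph with $h$ honest nodes that are connected and share a loss, and $b\le h/2$ Byzantine nodes placed anywhere. By (2.1), the factor $\log m_i$ is replaced by $2b/h$. This holds even at a node whose neighbors are mostly Byzantine.

The theorem also protects a coalition from *honest* outsiders. That is the mechanism by which the network splits.

## 4 THE CRITICAL TEMPERATURE OF LASA

In this section all nodes are honest. Define the dimensionless inverse temperature

$$\theta=\tau\gamma G^2 .$$

**Definition 2 (Critical value).** A value $\theta>0$ is *cohesive* if $\sup_tD_t\to0$ as $\gamma\to0$ with $\tau=\theta/(\gamma G^2)$, for every instance that has a common initial model and satisfies Assumption 2. The *critical value* $\theta_c$ of the graph is the infimum of the values that are not cohesive.

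Our main result is that every connected graph satisfies

$$\frac1{24\,t_{\rm mix}}\le\theta_c\le\frac{64}{t_{\rm rel}}.\tag{4.1}$$

The lower bound holds along every sample path and needs neither convexity nor a Lipschitz gradient.

**Theorem 4.1.** *Suppose Assumption 2 holds, $D_0=0$, and $0\le\theta\le1/(24t_{\rm mix})$. In every round, the iterates have diameter at most $6\gamma Gt_{\rm mix}$, and so do the candidates.*

Each round perturbs the weights by a relative amount $\mathcal O(\theta t_{\rm mix})$. Adding these perturbations over $t_{\rm mix}$ rounds would require $\theta\lesssim t_{\rm mix}^{-2}$. We gain a full factor of $t_{\rm mix}$ by charging the relative entropy of each reweighting to the variance of the candidates. These variances sum to the variance of one bounded martingale.

In the same range, LASA optimizes $F=\sum_i\pi_if_i$. Put $n_\pi=1/\sum_i\pi_i^2$. On a regular graph, $F$ is the usual global objective and $n_\pi=n$.

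**Theorem 4.2.** *In the setting of Theorem 4.1, suppose also that Assumption 1 holds, $\tau>0$, $\gamma\le1/(2L)$, and the nodes' gradients are independent given the past. For a universal constant $C$ and every node $i$,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_i^t)\|^2\le C\left(\frac{F(x^0)-F^\star}{\gamma T}+\frac{L\gamma\sigma^2}{n_\pi}+(L^2\gamma^2+\theta^2)\,t_{\rm mix}^2G^2\right).$$

The effect of the temperature is the single term $(\theta t_{\rm mix}G)^2$. With $\gamma\asymp\sqrt{n_\pi/T}$ and $\tau=o(T^{1/4})$, the leading rate is the linear speedup $\mathcal O(1/\sqrt{n_\pi T})$.

The upper bound in (4.1) holds for losses that satisfy all four assumptions of Anonymous (2027).

**Theorem 4.3.** *Every connected graph has disjoint coalitions $A_+,A_-$ with the following property. Put $a_i=1$ on $A_+$ and $a_i=-1$ elsewhere. Let $f_i(x)=\frac12(x-a_i)^2$ with exact gradients, so that $\mathcal X=[-1,1]$ and $G=2$. If $\gamma\le1/(3nt_{\rm rel}\log m)$, then from any initial models in $\mathcal X$,*

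$$\limsup_{t\to\infty}|x_i^t-a_i|<\frac4{\sqrt{\theta\,t_{\rm rel}}}\qquad\text{for all }i\in A_+\cup A_-.$$

*In particular, $\theta\ge64/t_{\rm rel}$ implies $D_t>1$ for all large $t$.*

The tuning $\gamma\asymp T^{-1/2}$, $\tau\gtrsim T$ used for Theorem 3.1 of Anonymous (2027) has $\theta\gtrsim\sqrt T$. For large $T$ it therefore lies above the critical value of every fixed graph.

## 5 GRAPH FAMILIES AND ATTACKS

### 5.1 COMMUNICATION GRAPHS

The two sides of (4.1) match whenever $t_{\rm mix}\asymp t_{\rm rel}$. Thus $\theta_c\asymp1$ on complete graphs, $\theta_c\asymp1/n$ on square two-dimensional tori, and $\theta_c\asymp1/n^2$ on cycles. When the two times differ, either can govern.

**Proposition 5.1.**

*(i) On the hypercube $\{0,1\}^{m-1}$, $\theta_c\ge1/(100m)$.*

*(ii) On regular graphs of fixed degree at least $3$ and girth $\mathsf g\to\infty$, $\theta_c=\mathcal O(\log\mathsf g/\mathsf g)$.*

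The hypercube has $t_{\rm rel}=m/2$ and $t_{\rm mix}\asymp m\log m$, so there $\theta_c\asymp1/t_{\rm rel}$. The Ramanujan graphs of Lubotzky et al. (1988) have $t_{\rm rel}=\mathcal O(1)$ and $\mathsf g\asymp t_{\rm mix}\asymp\log n$. For them,

$$\frac1{\log n}\lesssim\theta_c\lesssim\frac{\log\log n}{\log n}.$$

A constant spectral gap therefore does not keep LASA together.

### 5.2 RECOVERY AFTER AN ATTACK

Theorem 4.1 starts from agreement. After an attack the network must create agreement again, which is much harder.

**Theorem 5.2.** *Fix a connected graph and $\eta\in(0,1)$. The following hold for all sufficiently small $\gamma$.*

*(i) Suppose all nodes are honest and Assumption 2 holds on a fixed bounded set $\mathcal X$ on which each $f_i$ varies by at most $\Delta>0$. If $\tau\Delta\le(1-\eta)\log(1/\gamma)$, then from any initial models, $D_t\le7\gamma Gt_{\rm mix}$ for all $t\ge\gamma^{-1+\eta/2}$.*

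*(ii) Partition the nodes into any two connected sets $A_\pm$ and use the quadratic losses of Theorem 4.3, for which $\Delta=2$. Suppose $\tau\Delta\ge(1+\eta)\log(1/\gamma)$. From any state in $[-1,1]^n$, two forged messages in one round, with no later interference, force*

$$\limsup_{t\to\infty}\max_i|x_i^t-a_i|\le2m\gamma^{\eta/2}.$$

A partition as in (ii) always exists: delete one edge of a spanning tree. The recovery threshold is therefore $\tau\Delta\sim\log(1/\gamma)$ on every graph.

For $\log(1/\gamma)\ll\tau\ll1/\gamma$ on a fixed graph, Theorem 4.2 shows that the undisturbed network solves the common problem. After two forged messages, every node instead settles near its own minimizer, as in self-only training.

### 5.3 PRESCRIBING THE BUDGET

No valid budget for LASA is smaller than $1/((1+e)\tau)$, as one sees by giving every neighbor an excess loss of $1/\tau$. By (4.1), a cohesive temperature thus costs a budget of $\Omega(\gamma G^2t_{\rm rel})$.

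This cost comes from fixing $\tau$. Given $\beta>0$, let each node instead use, in each round, the least $\tau_i^t\ge0$ for which $\sum_j\omega_{ij}^t(\ell_{ij}^t-\ell_{ii}^t)\le\beta$. Such a value exists, because the left side is continuous in $\tau_i^t$ and $\log m_i/\beta$ is feasible. This rule has budget $\beta$ under every attack, so the general guarantees of Anonymous (2027) apply to it.

**Proposition 5.3.** *Let all nodes be honest, with convex $L$-smooth losses, exact gradients and $D_0=0$. Suppose the run with $\tau=0$ satisfies Assumption 2. If $\gamma\le1/(18Lt_{\rm mix}^2)$ and $\beta\ge3\gamma G^2$, the rule above reproduces that run exactly.*

## 6 DISCUSSION AND CONCLUSION

Positive weights alone do not make LASA cooperate. In the worst case, keeping consensus requires $\tau\gamma G^2$ to be below a value set by the graph, and regaining it requires $\tau\lesssim\log(1/\gamma)$. The eigenvalue that protects a coalition from attackers is also what lets it break away from honest nodes.

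Our results have three limits. The bounds (4.1) can differ by a factor $\log n$ on bounded-degree graphs, and by more on nearly bipartite graphs of large degree. Proposition 5.1 shows that closing this gap needs a finer invariant than either time. Next, the consensus results assume bounded gradients. Finally, Theorem 3.1 requires a shared loss within the coalition.

## A PROOFS FOR COALITION BUDGETS

Throughout the appendices, $s=\gamma G$ and $P_i$ denotes row $i$ of $P$.

### A.1 PROPERTIES OF THE WEIGHTS

**Lemma A.1.** *Fix an honest node $i$ and a round, and drop their indices from $\omega$ and $\ell$.*

*(a) For every probability vector $q$ on $\mathcal S_i$,*

$$\sum_j\omega_j\ell_j\le\sum_jq_j\ell_j+\frac{D_{\rm KL}(q\|P_i)}\tau.$$

*(b) Suppose Assumption 2 holds and the candidates in $\mathcal S_i$ have diameter at most $R$. With $\varepsilon=\tau GR$,*

$$D_{\rm KL}(\omega\|P_i)\le\tfrac12e^\varepsilon\tau^2G^2\operatorname{Var}_\omega(\tilde x),\qquad\Bigl\|\sum_j(\omega_j-P_{ij})\tilde x_j\Bigr\|\le e^\varepsilon\tau G\operatorname{Var}_{P_i}(\tilde x).$$

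*Proof.* (a) Let $Z=\sum_jP_{ij}e^{-\tau\ell_j}$. Then

$$D_{\rm KL}(q\|\omega)=D_{\rm KL}(q\|P_i)+\tau\sum_jq_j\ell_j+\log Z.$$

Taking $q=\omega$ gives $\tau\sum_j\omega_j\ell_j\le-\log Z$. For general $q$, nonnegativity of the left side gives $-\log Z\le D_{\rm KL}(q\|P_i)+\tau\sum_jq_j\ell_j$.

(b) For $u\in[0,\tau]$, let $\omega^u_j\propto P_{ij}e^{-u\ell_j}$. The losses differ by at most $GR$, so any two of these laws have density ratio at most $e^\varepsilon$. Since $\operatorname{Var}(Y)=\min_c\mathbb E\|Y-c\|^2$, their variances agree within the same factor. The identity $\operatorname{Var}(Y)=\frac12\mathbb E\|Y-Y'\|^2$, for an independent copy $Y'$, gives $\operatorname{Var}(\ell)\le G^2\operatorname{Var}(\tilde x)$ under any law. Now integrate

$$\frac{d}{du}D_{\rm KL}(\omega^u\|P_i)=u\operatorname{Var}_{\omega^u}(\ell),\qquad\frac d{du}\mathbb E_{\omega^u}\tilde x=-\operatorname{Cov}_{\omega^u}(\tilde x,\ell),$$

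using Cauchy–Schwarz for the covariance. □

### A.2 PROOF OF THEOREM 3.1

Let $\phi>0$ satisfy $P_A\phi=\rho_A\phi$ and $\max\phi=1$, and put $\psi=\log\phi$. Adjacent $i,j\in A$ satisfy $\phi_i\ge\rho_A\phi_i\ge\phi_j/m$. Hence

$$-\operatorname{diam}(A)\log m\le\psi\le0.$$

The matrix $Q_{ij}=P_{ij}\phi_j/(\rho_A\phi_i)$ is stochastic on $A$, and $D_{\rm KL}(Q_i\|P_i)=\Lambda_A+(Q\psi)_i-\psi_i$. Convexity and Lemma A.1(a) give

$$f(x_i^{t+1})+\frac{\psi_i}\tau\le\sum_{j\in A}Q_{ij}\Bigl(f(\tilde x_j^t)+\frac{\psi_j}\tau\Bigr)+\beta_A .$$

No message from outside $A$ appears on the right.

Let $e_j^t=\mathbb E[f(x_j^t)-f^\star]$. Smoothness, $\gamma\le1/L$ and $\|\nabla f\|^2\ge2\mu(f-f^\star)$ give

$$\mathbb E[f(\tilde x_j^t)-f^\star]\le(1-\mu\gamma)e_j^t+L\gamma^2\sigma^2/2.$$

Put $v^t=e^t+\psi/\tau$. Since $\psi\le(1-\mu\gamma)\psi$, we obtain, entrywise,

$$v^{t+1}\le(1-\mu\gamma)Qv^t+L\gamma^2\sigma^2/2+\beta_A.$$

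Iterate this inequality, and use $v^0\le e^0$ and $e^T\le v^T+\operatorname{diam}(A)\log m/\tau$. □

## B PROOFS FOR THE CRITICAL TEMPERATURE

### B.1 PROOF OF THEOREM 4.1

**The backward walk.** Fix a realization of the algorithm, a node $i$, and integers $t\ge0$ and $k\ge1$. Let $X_0=i$, and for $1\le r\le k$ draw $X_r$ from row $X_{r-1}$ of $\omega^{t+k-r}$. Expectations here refer only to this auxiliary walk. Define

$$M_r=x_{X_r}^{t+k-r}-\gamma\sum_{u=1}^rg_{X_u}^{t+k-u}.$$

The increment $M_r-M_{r-1}=\tilde x_{X_r}^{t+k-r}-x_{X_{r-1}}^{t+k-r+1}$ has conditional mean zero, by the aggregation rule. Therefore

$$\mathbb EM_k=x_i^{t+k},\qquad\operatorname{Var}(M_k)=\sum_{r=1}^k\mathbb E\operatorname{Var}_{\omega_{X_{r-1}}^{t+k-r}}\bigl(\tilde x^{t+k-r}\bigr).\tag{B.1}$$

**Lemma B.1.** *Suppose Assumption 2 holds, and let $k=t_{\rm mix}$ and $R=D_t+2ks$. In each of the rounds $t,\dots,t+k-1$, the iterates and the candidates have diameter at most $R$. If $\tau GR\le1/4$, then $D_{t+k}\le\frac12D_t+2ks$.*

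*Proof.* Gradient steps add at most $2s$ to the diameter, and averaging does not increase it. This proves the first claim.

Any two values of $M_k$ are within distance $R$, so $\operatorname{Var}(M_k)\le R^2/2$. Put $\varepsilon=\tau GR$. By the chain rule, Lemma A.1(b) and (B.1), the relative entropy of $(X_1,\dots,X_k)$ with respect to the $P$-walk from $i$ is at most

$$\tfrac12e^\varepsilon\tau^2G^2\operatorname{Var}(M_k)\le\tfrac14e^\varepsilon\varepsilon^2\le\tfrac1{32}.$$

By Pinsker's inequality, the law of $X_k$ is within total variation $1/8$ of row $i$ of $P^k$. The laws from two starting nodes are thus within $1/8+1/4+1/8=1/2$ of each other. The corresponding means of $x_{X_k}^t$ differ by at most $D_t/2$. The gradient sums in $M_k$ contribute at most $2ks$. □

If $D_t\le4ks$, then $R\le6ks$ and $\tau GR\le6\theta k\le1/4$. The lemma gives $D_{t+k}\le4ks$. Induction from $D_0=0$ proves Theorem 4.1. □

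### B.2 PROOF OF THEOREM 4.2

Put $R=6st_{\rm mix}$ and $\varepsilon=\tau GR=6\theta t_{\rm mix}\le1/4$. Write $x^{t+1}=P\tilde x^t+b^t$ and $B_t=\sum_i\pi_i\|b_i^t\|$.

**The accumulated bias.** Let $V(x)=\frac12\sum_{i,j}\pi_i\pi_j\|x_i-x_j\|^2$. If $x$ and $x'$ both have diameter at most $R$, then

$$|V(x)-V(x')|\le2R\sum_i\pi_i\|x_i-x_i'\|.$$

By Theorem 4.1, this applies to $x^t$, $\tilde x^t$, $P\tilde x^t$ and $x^{t+1}$. The law of total variance, Lemma A.1(b) and $e^{1/4}<4/3$ give

$$V(\tilde x^t)-V(P\tilde x^t)=\sum_i\pi_i\operatorname{Var}_{P_i}(\tilde x^t)\ge\frac{3RB_t}{4\varepsilon}.$$

Consequently,

$$V(x^{t+1})\le V(x^t)+2Rs-\frac{3RB_t}{4\varepsilon}+2RB_t\le V(x^t)+2Rs-\frac{RB_t}{4\varepsilon}.$$

Set $W_t=4\varepsilon V(x^t)/R$, so that $W_0=0$ and $0\le W_t\le2\varepsilon R$. Then

$$B_t\le8\varepsilon s+W_t-W_{t+1},\qquad\sum_{t<T}B_t\le8\varepsilon sT\le2sT.\tag{B.2}$$

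Let bars denote $\pi$-averages, and put $N_t=\|\nabla F(\bar x^t)\|$. Since $\bar x^{t+1}=\bar x^t-\gamma\bar g^t+\bar b^t$, we have $\sum_{t<T}|N_{t+1}-N_t|\le3LsT$. Summation by parts in (B.2) gives

$$\sum_{t<T}N_tB_t\le8\varepsilon s\sum_{t<T}N_t+6\varepsilon RLsT.$$

Also $B_t\le R$, so $L\sum_{t<T}B_t^2\le8\varepsilon RLsT$. Young's inequality then yields

$$\sum_{t<T}(N_tB_t+LB_t^2)\le\frac\gamma4\sum_{t<T}N_t^2+\gamma T\bigl(L^2R^2+113\,\varepsilon^2G^2\bigr).\tag{B.3}$$

**Descent.** Smoothness gives

$$F(\bar x^{t+1})\le F(\bar x^t)-\gamma\langle\nabla F(\bar x^t),\bar g^t\rangle+L\gamma^2\|\bar g^t\|^2+N_tB_t+LB_t^2.$$

The conditional mean $p_t$ of $\bar g^t$ is within $LR$ of $\nabla F(\bar x^t)$, so $2\langle\nabla F(\bar x^t),p_t\rangle\ge N_t^2+\|p_t\|^2-L^2R^2$. The conditional variance of $\bar g^t$ is at most $\sigma^2/n_\pi$. As $L\gamma\le1/2$,

$$\mathbb EF(\bar x^{t+1})\le\mathbb E\Bigl[F(\bar x^t)-\frac\gamma2N_t^2+N_tB_t+LB_t^2\Bigr]+\frac\gamma2L^2R^2+\frac{L\gamma^2\sigma^2}{n_\pi}.$$

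Sum over $t$, apply (B.3), and use $\|\nabla F(x_i^t)\|^2\le2N_t^2+2L^2R^2$. □

### B.3 PROOF OF THEOREM 4.3

We first find disjoint coalitions with $\rho_{A_\pm}\ge\max\{\lambda_2,1/3\}$.

Suppose $\lambda_2\ge1/3$. An eigenvector $\varphi$ for $\lambda_2$ takes both signs. Let $A_\pm$ be a connected component of $\{\pm\varphi>0\}$. Deleting the terms of the opposite sign from $P\varphi=\lambda_2\varphi$ gives $P_{A_\pm}|\varphi|\ge\lambda_2|\varphi|$ on $A_\pm$. Pairing with the left Perron vector gives $\rho_{A_\pm}\ge\lambda_2$.

Suppose $\lambda_2<1/3$. We use the theorem of Stiebitz (1996): if $p,q$ are nonnegative integer functions with $\deg(i)\ge p(i)+q(i)+1$ for all $i$, then the vertices split into two nonempty parts whose internal degrees are at least $p$ and $q$, respectively. Take $p=q=\lfloor(\deg-1)/2\rfloor$, and let $A_\pm$ be a connected component of each part. Every row of $P_{A_\pm}$ sums to at least $(1+p(i))/(1+\deg(i))\ge1/3$. Hence $\rho_{A_\pm}\ge1/3$.

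On $[1/3,1]$ we have $\log(1/u)\le1.65(1-u)$. So in both cases $\Lambda_{A_\pm}\le1.65/t_{\rm rel}$. Apply Theorem 3.1 to each coalition, with $L=\mu=1$, $\sigma=0$ and $\tau=\theta/(4\gamma)$:

$$\limsup_{t\to\infty}\tfrac12(x_i^t-a_i)^2\le\frac4\theta\Bigl(\frac{1.65}{t_{\rm rel}}+\gamma n\log m\Bigr)<\frac8{\theta t_{\rm rel}}.\qquad\square$$

## C PROOFS FOR GRAPH FAMILIES AND ATTACKS

### C.1 PROOF OF PROPOSITION 5.1(i)

Let $e_0=0$, and let $e_1,\dots,e_{m-1}$ be the generators of the cube. For a vector-valued function $h$ on the cube, put $\partial_{\alpha\alpha'}h(i)=h(i+e_\alpha)-h(i+e_{\alpha'})$ and

$$\Gamma h(i)=\operatorname{Var}_{P_i}(h)=\frac1{2m^2}\sum_{\alpha\ne\alpha'}\|\partial_{\alpha\alpha'}h(i)\|^2.$$

We have $\partial_{\alpha\alpha'}Ph=P\partial_{\alpha\alpha'}h$, and in this average the terms for $e_\alpha$ and $e_{\alpha'}$ cancel. Cauchy–Schwarz on the other $m-2$ terms gives

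$$\Gamma(Ph)\le(1-2/m)P\Gamma h\le e^{-2/m}P\Gamma h.$$

Since $\Gamma h=P\|h\|^2-\|Ph\|^2$, telescoping and the AM–GM inequality give

$$\|h\|_\infty^2\ge\sum_{r=0}^kP^{k-r}\Gamma(P^rh)\ge(k+1)e^{k/m}\,\Gamma(P^kh).$$

Let $\theta\le1/(100m)$, and define $b^t$ as in Appendix B.2, with $b^{-1}=0$. We prove $\|b^t\|_\infty\le s$ by induction. Unrolling the recursion gives

$$\tilde x^t=x^0+\sum_{k=0}^tP^k(b^{t-k-1}-\gamma g^{t-k}).$$

At each node $\sqrt\Gamma$ is a seminorm that vanishes on constants, so

$$\sqrt{\Gamma\tilde x^t}\le2s\sum_{k\ge0}\frac{e^{-k/(2m)}}{\sqrt{k+1}}\le2s\bigl(1+\sqrt{2\pi m}\bigr)\le8s\sqrt m.$$

The candidates in each neighborhood therefore have diameter at most $\sqrt{2m\Gamma\tilde x^t}\le12ms$. Lemma A.1(b) gives $\|b^t\|_\infty\le64e^{0.12}\theta ms\le s$, which closes the induction. The cube has diameter less than $m$, so $D_t\le12m^2\gamma G$ for all $t$. □

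### C.2 PROOF OF PROPOSITION 5.1(ii)

Put $K=\lfloor\mathsf g/10\rfloor$, $\theta=4\log K/K$ and $J=\lceil4/\sqrt\theta\rceil$. For large $K$, we have $1/K\le\theta\le1/2$ and $J\le5\sqrt K\le K$. We show that $\theta$ is not cohesive.

**Construction.** Fix a node $w_0$. Its ball of radius $4K$ induces a tree. Choose a path $w_0,w_1,\dots,w_J$. Let $A$ consist of this path and all nodes within distance $K$ of $w_0$ whose geodesic to $w_0$ avoids $w_1$. Put $a_i=1$ on $A$ and $a_i=-1$ elsewhere.

Let $f_i(x)=\operatorname{hub}(x-2a_i)$, where $\operatorname{hub}(u)=u^2/2$ for $|u|\le1$ and $|u|-1/2$ otherwise. Then $G=1$. Use exact gradients and start all nodes at $0$. Up to time $\lfloor1/\gamma\rfloor$ the models stay in $[-1,1]$, where the losses are linear. During that period $y=x/\gamma$ follows a recursion that does not involve $\gamma$:

$$z_j^t=y_j^t+a_j,\qquad Z_i^t=\sum_{j\in\mathcal S_i}e^{\theta a_iz_j^t},\qquad\omega_{ij}^t=\frac{e^{\theta a_iz_j^t}}{Z_i^t},\qquad y_i^{t+1}=\sum_j\omega_{ij}^tz_j^t.$$

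It suffices to show that this recursion has $\max y^t-\min y^t\ge t/3$ for all large $t$.

Put $u_i^t=e^{\theta a_iy_i^t}$, and let $H$ denote entropy. Then

$$u_i^{t+1}=Z_i^t\,e^{-H(\omega_i^t)}\ge\frac{Z_i^t}m\ge e^\theta\sum_{j:\,a_j=a_i}P_{ij}u_j^t.\tag{C.1}$$

Hence $u_i^t$ is at least $e^{\theta t}$ times the probability that the $P$-walk from $i$ keeps its sign for $t$ steps.

**The complement of $A$ moves left.** On the infinite regular tree of degree $m-1\ge3$, the walk avoids a given neighbor of its starting point forever with probability $1-1/(m-2)\ge1/2$.

It follows that the walk from any $v\notin A$ avoids $A$ for $K$ steps with probability at least $1/2$. This is immediate if $v$ is farther than $2K$ from $w_0$. Otherwise these steps stay inside the tree ball, where the subtree $A$ lies behind a single neighbor of $v$. By the Markov property, $u_v^t\ge e^{\theta t}2^{-1-t/K}\ge\frac12e^{\theta t/2}$. Thus

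$$e^{\theta z_v^t}\le e^{\theta y_v^t}\le2e^{-\theta t/2}\qquad(v\notin A,\ t\ge0).\tag{C.2}$$

Similarly, the walk from $w_0$ stays in $A$ for $K$ steps if it avoids $w_1$. So $u_{w_0}^K\ge e^{\theta K}/2=K^4/2$.

**The path does not follow.** Consider $w_j$ with $1\le j\le J$, and write $Z=Z_{w_j}^t$. At most three members of its neighborhood lie in $A$. By (C.2), every other member has weight at most $2/Z$. Jensen's inequality gives

$$e^{H(\omega)}\le\Bigl(\sum_v\sqrt{\omega_v}\Bigr)^2\le3\bigl(1+m/\sqrt Z\bigr)^2.$$

The equality in (C.1) then yields

$$3u_{w_j}^{t+1}\ge Z-2m\sqrt Z\ge(1-\theta/4)Z-4m^2/\theta.$$

Moreover, $Z\ge e^\theta(u^t_{w_{j-1}}+u^t_{w_j}+u^t_{w_{j+1}})$, where the last term is omitted for $j=J$.

Let $S_t=\sum_{j=1}^J\sin\bigl(\frac{\pi j}{J+1}\bigr)u_{w_j}^t$. We have

$$\tfrac13\bigl(1+2\cos\tfrac\pi{J+1}\bigr)\ge1-\tfrac\theta4,\qquad(1-\tfrac\theta4)^2e^\theta\ge1+\tfrac\theta4,\qquad\sin\tfrac\pi{J+1}\ge\tfrac1J.$$

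Summing the bounds on $u_{w_j}^{t+1}$ against the sine weights therefore gives

$$S_{t+1}\ge\Bigl(1+\frac\theta4\Bigr)S_t+\frac{u_{w_0}^t}{3J}-\frac{2m^2J}\theta.$$

Put $S^\star=8m^2J/\theta^2\le40m^2K^{5/2}$. For large $K$,

$$S_{K+1}\ge K^{7/2}/30-10m^2K^{3/2}>S^\star.$$

Since $S_{t+1}-S^\star\ge(1+\theta/4)(S_t-S^\star)$, we get $S_t\to\infty$. So $\max y^t\ge0$ for large $t$, while (C.2) gives $\min y^t\le-t/2+(\log2)/\theta$. □

### C.3 PROOF OF THEOREM 5.2

**(i)** Put $\bar\tau=\log(1/\gamma)/\Delta$ and $r=1/(8n\bar\tau G)$. Call a node *calm* in a round if the candidates in its neighborhood have diameter at most $r$.

A calm node has all weights at least $1/(2m)$. Every node has all weights at least $e^{-\tau\Delta}/m\ge\gamma^{1-\eta}/m$. A node that is not calm therefore has $\operatorname{Var}_\omega(\tilde x)\ge\gamma^{1-\eta}r^2/(2m)$.

Suppose some node $o$ is not calm in round $t$. Run the backward walk of Appendix B.1 from any node $i$, with $k=n$. Choose a walk $i=i_0,\dots,i_{n-1}=o$, allowing pauses. Let $u$ be the first index for which $i_u$ is not calm in round $t+n-1-u$. The backward walk follows $i_0,\dots,i_u$ with probability at least $(2m)^{-n}$. By (B.1),

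$$\operatorname{Var}(M_n)\ge v:=(2m)^{-n-1}\gamma^{1-\eta}r^2.$$

Let $c$ and $\varrho_t$ be the center and radius of the smallest ball containing the iterates at time $t$. Then

$$\|x_i^{t+n}-c\|^2=\mathbb E\|M_n-c\|^2-\operatorname{Var}(M_n)\le(\varrho_t+ns)^2-v.$$

Here $\varrho_t$ is bounded, $s=\mathcal O(\gamma)$, and $v\asymp\gamma^{1-\eta}/\log^2(1/\gamma)$. For small $\gamma$, it follows that $\varrho_{t+n}^2\le\varrho_t^2-v/2$.

Hence, within $\mathcal O(\gamma^{\eta-1}\log^2(1/\gamma))$ rounds, there is a round in which all nodes are calm. After that round, $D_t\le nr=1/(8\bar\tau G)$.

For small $\gamma$, Lemma B.1 now applies and preserves this bound from block to block. After $\mathcal O(\log(1/\gamma))$ blocks, the diameter is at most $5st_{\rm mix}$ at the start of each block and at most $7st_{\rm mix}$ inside it. The total time is at most $\gamma^{-1+\eta/2}$ for small $\gamma$.

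**(ii)** Replace one message to a node of $A_+$ by $1$, and one message to a node of $A_-$ by $-1$. Lemma A.1(a), with $q$ a point mass, and convexity give

$$f_i(x_i^{t+1})\le\min_j\ell_{ij}^t+\log m/\tau.$$

Gradient steps do not increase a coalition's own loss. By induction on the distance from each receiver within its coalition, $n$ rounds later every node has $f_i(x_i)\le n\log m/\tau$. For small $\gamma$, this implies $E_t:=\max_i|x_i^t-a_i|\le\zeta:=\eta/4$.

While $E_t\le\zeta$, a candidate from the other coalition has excess loss at least $\frac12((2-\zeta)^2-\zeta^2)=2(1-\zeta)$. The total weight of such candidates is at most $m\gamma^{(1+\eta)(1-\zeta)}\le m\gamma^{1+\eta/2}$. Hence

$$E_{t+1}\le(1-\gamma)E_t+2m\gamma^{1+\eta/2}.$$

For small $\gamma$ this preserves $E_t\le\zeta$, and it gives $\limsup_tE_t\le2m\gamma^{\eta/2}$. □

### C.4 PROOF OF PROPOSITION 5.3

Consider the run with $\tau=0$. Gradient steps on convex $L$-smooth losses are nonexpansive for $\gamma\le1/L$. One full round is therefore nonexpansive in the norm $\max_i\|x_i\|$. The first round moves each node by at most $s$, so every round does. Thus $\|x_i^{t+1}-\tilde x_i^t\|\le2s$.

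Smoothness and Theorem 4.1 give

$$\sum_jP_{ij}(\ell_{ij}^t-\ell_{ii}^t)\le\langle\nabla f_i(\tilde x_i^t),x_i^{t+1}-\tilde x_i^t\rangle+\frac L2(6st_{\rm mix})^2\le3\gamma G^2\le\beta.$$

By induction on $t$, the rule selects $\tau_i^t=0$ at every node in every round. □
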